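\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem*{cor*}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\newcommand{\tv}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Exact Worst Case for Large-Time Mixing of\\ Brownian Motion in a Bounded Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far normally reflected Brownian motion in a convex set of diameter $d$ can be from equilibrium at time $t$. Loper found the worst total variation distance to within a factor of two. We find the exact supremum over all dimensions, sets and starting points when $t\geq Td^2$, where $T$ is a universal constant that we do not compute. The supremum is given by a Brownian motion with constant drift on an interval, and is asymptotic to half of Loper's bound. In the same range of times, these one-dimensional processes give the exact worst case for every convex divergence, and the driftless one gives the best Doeblin constant.
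\end{abstract}

\section{Introduction}

Fix a bounded open convex set $\Omega\subset\R^n$ of diameter $d$, and run a standard Brownian motion in it with normal reflection at the boundary. Write $p(t,x,\cdot)$ for its law at time $t$ when started from $x$, and $\sigma$ for the uniform probability measure on $\Omega$. As $t$ grows, $p(t,x,\cdot)$ approaches $\sigma$. We want to know how slow this approach can be when only the diameter is given. It is convenient to measure time by
\[
s=\frac{\pi^2t}{2d^2}.
\]

For square-integrable initial densities, the inequality of Payne and Weinberger \cite{PW,Beb} gives the sharp $L^2$ contraction factor $e^{-s}$. For a start from a point, one usually works with $\tv{\nu}=\sup_A|\nu(A)|$. Matthews \cite{Mat} treated polytopes, and Bubeck, Eldan and Lehec \cite{BEL} obtained a mixing time $O(d^2)$ for all convex bodies by mirror coupling. The best bound in terms of $d$ that we know of is due to Loper \cite{Lop}. Let $F_d(t,k)$ be the probability that a linear Brownian motion started at $k$ stays in $(-d,d)$ until time $t$. Loper proved that
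\begin{equation}\label{eq:two}
\tv{p(t,x,\cdot)-p(t,y,\cdot)}\leq F_d(4t,d-|x-y|),
\end{equation}
an estimate closely related to the modulus of continuity bounds of Andrews and Clutterbuck \cite{AC}. Averaging over $y$, he deduced
\begin{equation}\label{eq:loper}
\tv{p(t,x,\cdot)-\sigma}\leq F_d(4t,0)=\frac4\pi e^{-s}+O(e^{-9s}).
\end{equation}
This leaves three questions.
\begin{enumerate}
\item What is the best bound? Loper showed that the interval attains at least half of \eqref{eq:loper}, so a factor of two is undecided.
\item Which sets are the slowest? He suggested that the interval may be a worst case.
\item What is the worst case for finer measures of convergence, such as relative entropy or the minimum of the transition density?
\end{enumerate}

We answer all three once $t/d^2$ exceeds a universal constant. The answers come from a family of one-dimensional diffusions. For $a\in\R$, consider the generator $L=\partial_r^2+2a\partial_r$ on $[0,\pi]$, with reflection at both ends. Its stationary law is $\mu_a(dr)=e^{2ar}dr/N_a$, where $N_a=\int_0^\pi e^{2ar}dr$. Its transition density with respect to $\mu_a$ is
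\begin{equation}\label{eq:q}
\begin{gathered}
q^a_s(r,r')=1+\frac{2N_a}{\pi}\sum_{j\geq1}\frac{j^2}{\lambda_j}e^{-\lambda_js}\psi_j(r)\psi_j(r'),\\
\lambda_j=j^2+a^2,\qquad \psi_j(r)=e^{-ar}\Big(\cos jr+\frac aj\sin jr\Big).
\end{gathered}
\end{equation}

\begin{thm*}
There is a universal constant $T$ with the following property. For every $n$, every bounded open convex $\Omega\subset\R^n$ of diameter $d$ and every $x\in\Omega$, there is $a\in[-1,1]$ such that
\begin{equation}\label{eq:main}
\int\Phi\left(\frac{dp(t,x,\cdot)}{d\sigma}\right)d\sigma\leq\int\Phi\big(q_s^a(0,\cdot)\big)\,d\mu_a
\end{equation}
for all $t\geq Td^2$ and all convex $\Phi:(0,\infty)\to\R$. For such $t$ and $\Phi$, the supremum of the left side over $n,\Omega,x$ equals the supremum of the right side over $a\in\R$.
\end{thm*}

\begin{cor*}
For a universal $T$ and all $t\geq Td^2$, the following hold.
\begin{enumerate}
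\item The worst total variation distance among convex sets of diameter $d$ is
\begin{equation}\label{eq:G}
\sup_{n,\Omega,x}\tv{p(t,x,\cdot)-\sigma}=G(s):=\sup_{a\in\R,\;0\leq b\leq\pi}\ \frac2\pi\sum_{j\geq1}\frac{j\sin jb}{j^2+a^2}\,e^{ab-(j^2+a^2)s},
\end{equation}
and
\begin{equation}\label{eq:asym}
G(s)=\frac12F_d(4t,0)\left(1+\frac{d^2}{8t}+O\Big(\frac{d^4}{t^2}\Big)\right).
\end{equation}
\item For every such set and every starting point,
\[
p(t,x,\cdot)\geq\Big(1+2\sum_{j\geq1}(-1)^je^{-j^2s}\Big)\sigma .
\]
The interval shows that this Doeblin constant cannot be increased.
\end{enumerate}
\end{cor*}

\begin{proof}
Both statements are proved at the end of Section 3.
\end{proof}

So the leading constant $4/\pi$ in \eqref{eq:loper} improves to the optimal $2/\pi$. The interval itself gives only $\frac2\pi e^{-s}+O(e^{-4s})$. It is therefore asymptotically extremal for total variation, but at each large finite time it is beaten by thin truncated cones of high dimension. For $t<Td^2$ we do not improve on \eqref{eq:loper}.

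Here is the idea of the proof. The first eigenfunction of $\Omega$ singles out a drift and an interval, and that interval is shorter than $d$ by some amount $\delta$. We show that the heat kernel of $\Omega$ exceeds that of this model, in the sense of \eqref{eq:main}, by a relative error $O(\delta)$. Stretching the interval to length $d$ slows the model by a factor $e^{c\delta s}$. As the error is \emph{linear} in $\delta$ and free of the dimension, the slowdown outweighs it after a universal time.

Several ingredients are borrowed. The choice of model is the gradient comparison of Kr\"oger \cite{Kro} and Bakry and Qian \cite{BQ}. Exponential weights on intervals are also the extremal objects in localization \cite{KLS} and in dimension-free isoperimetry \cite{Mil}. Our Lemma \ref{lem:deficit} is a quantitative form of the strong maximum principle argument by which Hang and Wang \cite{HW} proved rigidity of the spectral gap bound. Lemma \ref{lem:law} follows the strategy of Fathi, Gentil and Serres \cite{FGS}, who combined an $L^1$ gradient estimate with Stein's method in positive curvature. Amato, Bucur and Fragal\`a \cite{ABF} showed that convex sets with nearly minimal gap are thin, with a constant depending on $n$. Lemma \ref{lem:thin} is a dimension-free statement of this kind for the measure $\sigma$.

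Three sections follow.
\begin{enumerate}
\setcounter{enumi}{1}
\item \emph{Known results.} We collect facts about the heat kernel, convex sets and the convex order, and recall the gradient comparison.
\item \emph{Application of known results.} We prove the linear error estimates and deduce the theorem and the corollary.
\item \emph{Conclusions.} We describe what remains open.
\end{enumerate}

\section{Known results}

The letters $c,C$ denote positive universal constants that may change from line to line, and the constants in $O(\cdot)$ are universal too. Integrals with no measure indicated are taken against $\sigma$, as are the norms $\|\cdot\|_1$ and $\|\cdot\|_2$.

We use the clock $\tau=t/2$. Thus $X$ is the reflected diffusion with generator $\Delta$, its semigroup is $P_\tau$, and $p(2\tau,x,dy)=k_\tau(x,y)\sigma(dy)$ with $k_\tau$ symmetric. Let $\lambda$ be the first positive Neumann eigenvalue of $-\Delta$. Two copies of $X$ driven by the same noise never move apart \cite{Tan}, so $P_\tau$ does not increase Lipschitz constants. If smooth convex sets increase to $\Omega$, their reflected Brownian motions started at a fixed interior point converge weakly to that of $\Omega$ \cite{BC}.

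\begin{lem}\label{lem:heat}
Let $\Omega$ be bounded, convex and smooth, and let $\mathcal N$ be a standard normal variable.
\begin{enumerate}
\item $\frac12\|k_\tau(x,\cdot)-k_\tau(y,\cdot)\|_1\leq\PP\big(|\mathcal N|\leq|x-y|/\sqrt{8\tau}\big)$.
\item $k_{2\tau}(x,x)=\|k_\tau(x,\cdot)\|_2^2\leq e^{R^2/2\tau}/\sigma(B(x,R))$ for every $R>0$.
\item If the diameter is at most $4$, then $k_\tau\leq C$ for $\tau\geq1/2$, the function $k_1(\cdot,y)$ is $C$-Lipschitz, and $|k_\tau-1|\leq Ce^{-\lambda(\tau-1)}$ for $\tau\geq1$.
\end{enumerate}
\end{lem}

\begin{proof}
Part 1 is a weaker form of \eqref{eq:two}. For part 2, integrate Wang's Harnack inequality \cite{Wang},
\[
(P_\tau f(x))^2\leq e^{|x-y|^2/2\tau}P_\tau(f^2)(y),
\]
over $y\in B(x,R)\cap\Omega$. Part 3 follows from parts 1 and 2, the semigroup property and the spectral theorem.
\end{proof}

\begin{lem}\label{lem:convex}
Let $\Omega$ be bounded and convex, of diameter at most $d$.
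\begin{enumerate}
\item $\inf_{b\in\R}\int(f-b)^2\leq(d/\pi)^2\int|\nabla f|^2$ for $f\in H^1(\Omega)$.
\item For nonempty compact $A_0,A_1\subset\bar\Omega$ and $\theta\in[0,1]$, we have $\sigma((1-\theta)A_0+\theta A_1)\geq\min_i\sigma(A_i)$. The one-dimensional marginals of $\sigma$ have log-concave densities.
\item If $A\subset\R^n$ is convex and centrally symmetric, and $mA$ is its dilate by $m\geq1$ about its center, then $1-\sigma(mA)\leq(1-\sigma(A))^{(m+1)/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
These are, in order, the Payne--Weinberger inequality \cite{PW,Beb}, the Brunn--Minkowski inequality, and Gu\'edon's dilation inequality \cite{Gue} (see also \cite{Fra}).
\end{proof}

For bounded functions $Y,Z$ with equal means on atomless probability spaces, write $Y\preceq Z$ if $\mathbb E(Y-b)_+\leq\mathbb E(Z-b)_+$ for all $b$. This is equivalent to $\mathbb E\Phi(Y)\leq\mathbb E\Phi(Z)$ for all convex $\Phi$. Put
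\[
\Lambda_Y(v)=\sup\{\mathbb E[Y;A]:\ \PP(A)=v\}.
\]
This function is concave, and $\mathbb E(Y-b)_+=\sup_v(\Lambda_Y(v)-bv)$. If the means are zero, then $\Lambda_Y(1-v)=\Lambda_{-Y}(v)$, and so
\begin{equation}\label{eq:order}
\Lambda_{Y}\leq\Lambda_{Z}\ \text{ and }\ \Lambda_{-Y}\leq\Lambda_{-Z}\ \text{ on }[0,\tfrac12]\quad\Longrightarrow\quad Y\preceq Z.
\end{equation}

We now attach a model to $\Omega$. Note that
\[
\psi_j'(r)=-\frac{\lambda_j}{j}e^{-ar}\sin jr .
\]
In particular $\psi_1$ decreases from $1$ to $-e^{-a\pi}$.

\begin{defn}\label{def:rho}
Let $\Omega$ be bounded, convex and smooth. Take a first Neumann eigenfunction $\phi$ with $\max\phi=1$, and define $a$ by $\min\phi=-e^{-a\pi}$. Rescale $\Omega$ so that $\lambda=1+a^2$. On $\bar\Omega$, set
\[
\rho=\psi_1^{-1}(\phi),\qquad S=\sin\rho,\qquad \eps=1-|\nabla\rho|^2,\qquad E=\eps S^2,
\]
with $\eps=0$ where $S=0$. Fix $x_0,x_1\in\bar\Omega$ with $\rho(x_0)=0$ and $\rho(x_1)=\pi$. Finally, put $w(r)=e^{-ar}\sin r$ and $\kappa=w'/w=\cot-\,a$.
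\end{defn}

The set $\{S=0\}$ is null because $\phi$ is analytic in $\Omega$. Off this set, $\rho$ is smooth up to the boundary and has zero normal derivative. The eigenvalue equation reads $\Delta\rho=2a+\kappa(\rho)\eps$, whence
\begin{equation}\label{eq:chain}
\Delta[g(\rho)]=(Lg)(\rho)-\eps\,(g''-\kappa g')(\rho).
\end{equation}
Suppose $g\in C^2[0,\pi]$ and $g'(0)=g'(\pi)=0$. Cutting off $g'$ near the endpoints gives $C^2$ Neumann functions that converge uniformly to $g(\rho)$, and their Laplacians converge boundedly and almost everywhere to \eqref{eq:chain}. So \eqref{eq:chain} may be used for such $g$ in the formulas of Green and Duhamel.

\begin{lem}[Gradient comparison \cite{Kro,BQ}]\label{lem:grad}
The function $\rho$ is $1$-Lipschitz, so $0\leq\eps\leq1$. On $\{S>0\}$, the function $D=w(\rho)\eps$ satisfies
\begin{equation}\label{eq:D}
\Delta D+2w(\rho)|\nabla^2\rho|^2\leq 2D/S^2,\qquad \partial_\nu D\geq0\ \text{ on }\partial\Omega,
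\end{equation}
where $\nu$ is the outer normal and $|\nabla^2\rho|$ is the Hilbert--Schmidt norm.
\end{lem}

\begin{proof}
We recall the argument, since we need the formulas. Bochner's identity and the convexity of the boundary give
\begin{equation}\label{eq:boch}
\Delta\eps+2\kappa(\rho)\nabla\rho\cdot\nabla\eps=-2|\nabla^2\rho|^2+2\eps(1-\eps)/S^2,\qquad\partial_\nu\eps\geq0.
\end{equation}
The same holds if $\phi$ is replaced by $\theta\phi$ with $0<\theta<1$, keeping $a$ fixed, and then $S>0$ on all of $\bar\Omega$. At a minimum of $\eps$ the gradient vanishes, even on the boundary, because $\partial_\nu\eps\geq0$. Hence $\Delta\eps\geq0$ there, and \eqref{eq:boch} rules out a negative minimum. Letting $\theta\uparrow1$ proves the Lipschitz bound. By \eqref{eq:chain}, $\Delta[w(\rho)]=(\eps/S^2-\lambda)w(\rho)$. Together with \eqref{eq:boch}, this gives
\[
\Delta D+2w(\rho)|\nabla^2\rho|^2=\big((2-\eps)/S^2-\lambda\big)D.\qedhere
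\]
\end{proof}

\section{Application of known results}

Let $\Omega$ be as in Definition \ref{def:rho}, and let $d$ be any number strictly larger than its diameter. By Lemma \ref{lem:grad},
\[
\delta:=d-\pi>0.
\]
In Lemmas \ref{lem:deficit}--\ref{lem:kernel} we assume that
\begin{equation}\label{eq:near}
|a|+\delta\leq\eta,
\end{equation}
where $\eta$ is a small universal constant, to be decreased finitely many times. We write $\mu=\mu_a$, $q=q^a$ and $\mu(g)=\int g\,d\mu$. Under \eqref{eq:near} we have $|\psi_j|\leq C$ and $|\psi_j'|\leq Cj^2\sin$. For $m\geq2$, equation \eqref{eq:chain} gives
\begin{equation}\label{eq:Sm}
\begin{aligned}
\Delta S^m&=mS^{m-2}\big[(1-\eps)(m\cos^2\rho-1)+\eps\cos^2\rho+a(2-\eps)S\cos\rho\big]\\
&\geq mS^{m-2}\big[\min(m\cos^2\rho-1,\cos^2\rho)-|a|\big]\ \geq\ mS^{m-2}\big[1-2S^2-|a|\big].
\end{aligned}
\end{equation}

The first step is to show that the gradient comparison is nearly an equality on average.

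\begin{lem}\label{lem:deficit}
We have $\int E+\int S^4|\nabla^2\rho|^2\leq C\delta$. Moreover, for $0<r\leq1$,
\begin{equation}\label{eq:local}
\int\frac{rE}{(S+r)^2}\leq C\delta.
\end{equation}
\end{lem}

\begin{proof}
Let $M=\{|\rho-\pi/2|\leq0.1\}$ and $U=\{|\rho-\pi/2|<1.5\}$.

\emph{One good point.} Traverse the segment from $x_0$ to $x_1$ at unit speed. The integral of $1-\dot\rho$ along it is at most $\delta$, and $1-\dot\rho\geq\eps/2$. So some $z\in M$, within $0.01$ of the midpoint, has $\eps(z)\leq100\delta$. By the parallelogram law, every $y\in\bar\Omega$ satisfies
\[
|y-z|\leq\sqrt{d^2-\pi^2/4}+0.01\leq2.74.
\]

\emph{From $z$ to $M$.} Let $\zeta$ be the exit time of $X$ from $U$, and let $k^U_\tau\leq k_\tau$ be the symmetric kernel of $X$ killed at time $\zeta$. Before $\zeta$, the process $\rho(X)$ has bounded drift, no boundary term, and quadratic variation of rate at most $2$. Thus, for $y\in M$,
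\[
\PP_y(\zeta\leq\tau)\leq2\exp\big(-(1.4-C\tau)_+^2/4\tau\big).
\]
On the other hand, Lemma \ref{lem:heat} gives, as $\tau\to0$,
\[
\int\min(k_\tau(z,\cdot),k_\tau(y,\cdot))\geq\PP\big(|\mathcal N|>2.74/\sqrt{8\tau}\big)=\exp\big(-(1.37^2+o(1))/4\tau\big).
\]
Killing reduces this overlap by at most the two exit probabilities. Since $1.37<1.4$, we can fix a small universal $\tau$ such that $\int\min(k^U_\tau(z,\cdot),k^U_\tau(y,\cdot))\geq c$ for all $y\in M$. By Cauchy--Schwarz, $k^U_{2\tau}(z,y)\geq c^2$ on $M$. By \eqref{eq:D} and It\^o's formula, $e^{-C\tau'}D(X_{\tau'})$ is a nonnegative supermartingale until time $\zeta$. Therefore
\[
\int_MD\leq C\int k^U_{2\tau}(z,\cdot)D\leq CD(z)\leq C\delta.
\]

\emph{From $M$ to $\Omega$.} Let $\chi\geq0$ be a smooth function of $\rho\in[0,\pi]$ with $\chi=O(S^3)$. Green's formula and \eqref{eq:D} give
\begin{equation}\label{eq:test}
\int D\,(\Delta\chi-2\chi/S^2)+2\int\chi\, w(\rho)|\nabla^2\rho|^2\leq0.
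\end{equation}
To justify this, first cut off $\chi$ near $\{S=0\}$, and then use bounded convergence and Fatou's lemma.

Outside $M$ we have $\cos^2\rho>0.0099$, so \eqref{eq:Sm} gives $\Delta S^{400}\geq3S^{398}$ there. Taking $\chi=S^{400}$ yields $\int DS^{398}\leq C\int_MD\leq C\delta$. Next,
\[
\Delta S^3-2S\geq S(1-6S^2-3|a|)\geq S/2-CS^{398}.
\]
As $DS$ is comparable to $E$, taking $\chi=S^3$ proves the first claim.

Finally, take $\chi=f(S)$ with $f(u)=u^3/(u+r)$. Uniformly in $r$, we have $|f'|\leq Cu$ and $|f''|\leq C$, so \eqref{eq:chain} gives
\[
\Delta\chi=(1-\eps)f''(S)+\eps f'(S)/S+O(S).
\]
Both $f''$ and $f'/u$ are at least $2f/u^2+ru/(u+r)^2$. Hence $\Delta\chi-2\chi/S^2\geq rS/(S+r)^2-CS$, and \eqref{eq:local} follows from \eqref{eq:test} and the first claim.
\end{proof}

It follows that the law of $\rho$ is close to $\mu$, with better accuracy near the endpoints.

\begin{lem}\label{lem:law}
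Let $0<r\leq1$, and let $g$ be Lipschitz on $[0,\pi]$ with $|g'(u)|\leq\sin u\cdot\mathbb I_{\sin u\leq r}$ almost everywhere. Then $|\int g(\rho)-\mu(g)|\leq C\delta r$.
\end{lem}

\begin{proof}
Solve $Lh=g-\mu(g)$ with $h'(0)=h'(\pi)=0$. Explicitly,
\[
h'(u)=e^{-2au}\int_0^u(g(v)-\mu(g))e^{2av}\,dv.
\]
The oscillation of $g$ is at most $2r^2$, so $|h'|\leq Cr^2\sin$. Since $Lw=-\lambda w$,
\[
\big(e^{2au}(wh''-w'h')\big)'=e^{2au}w\,(g'+\lambda h').
\]
The expression being differentiated vanishes at both endpoints. Integrating from the nearer one and dividing by $w$, we find
\[
|h''-\kappa h'|(u)\leq C\,\frac{\min(\sin u,r)^3+r^2\sin^3u}{\sin u}\leq\frac{Cr^2\sin^2u}{(\sin u+r)^2}.
\]
Integrating \eqref{eq:chain} gives $\int g(\rho)-\mu(g)=\int\eps\,(h''-\kappa h')(\rho)$. Now apply \eqref{eq:local}.
\end{proof}

Next we show that most of the volume lies within $O(\sqrt\delta)$ of a segment.

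\begin{lem}\label{lem:thin}
There is an affine map $\gamma:[0,\pi]\to\bar\Omega$, with image $\Gamma$, such that $u(z)=\operatorname{dist}(z,\Gamma)$ satisfies:
\begin{enumerate}
\item $\sigma(B(z,R))\geq cR$ for $z\in\Gamma$ and $C\sqrt\delta\leq R\leq1$;
\item $\sigma(u>R)\leq Ce^{-cR/\sqrt\delta}$ for $R>0$;
\item $\int|z-\gamma(\rho(z))|\,\sigma(dz)\leq C\sqrt\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{A weighted Poincar\'e inequality.} We claim that, for $m\in\{2,4\}$ and bounded $f$ smooth on $\{S>0\}$,
\begin{equation}\label{eq:hardy}
\inf_b\int(f-b)^2S^{m-2}\leq C\int|\nabla f|^2S^m.
\end{equation}
Let $K$ be the convex hull of $\{S\geq1/3\}$. By \eqref{eq:Sm}, $\Delta S^m\geq S^{m-2}-C\mathbb I_K$. Multiplying by $(f-b)^2$, integrating by parts and using Cauchy--Schwarz, we get
\[
\int(f-b)^2S^{m-2}\leq C\int|\nabla f|^2S^m+C\int_K(f-b)^2.
\]
By the Payne--Weinberger inequality on $K$, it now suffices to show that $S\geq c$ on $K$. Write $y\in K$ as $\mathbb EY$, where $Y$ takes values in $\{S\geq1/3\}$. Since $\rho$ is $1$-Lipschitz,
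\[
(\tfrac13-\rho(y))_+^2\leq\mathbb E|Y-y|^2=\mathbb E|Y-x_1|^2-|y-x_1|^2\leq d^2-(\pi-\rho(y))^2\leq2d(\delta+\rho(y)).
\]
This forces $\rho(y)\geq c$. The same argument with $x_0$ gives $\pi-\rho(y)\geq c$, and \eqref{eq:hardy} follows.

\emph{The function $\rho$ is nearly affine.} Apply \eqref{eq:hardy} with $m=4$ to each component of $\nabla\rho$, and sum. By Lemma \ref{lem:deficit}, some vector $e$ satisfies $\int S^2|\nabla\rho-e|^2\leq C\delta$. We also have $\int S^2(1-|\nabla\rho|)^2\leq\int E\leq C\delta$, and $\int S^2\geq c$ by Lemma \ref{lem:law}. Hence $(1-|e|)^2\leq C\delta$, and we may take $|e|=1$.

Let $\beta\geq0$ be a fixed smooth bump in $(0,\pi)$, scaled so that $\mu(\beta)=1$. Then $\int\beta(\rho)\geq1/2$. Put $\ell(z)=e\cdot z+b$ and $\xi=\ell-\rho$, choosing $b$ so that $\int\xi\,\beta(\rho)=0$. Then $|\xi|\leq C$, and \eqref{eq:hardy} with $m=2$ gives
\begin{equation}\label{eq:xi}
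\int\xi^2+\int S^2|\nabla\xi|^2\leq C\delta.
\end{equation}

Let $g$ be a smooth function on $\R$ with $g'$ compactly supported in $(0,\pi)$. We claim that
\begin{equation}\label{eq:ell}
\int g(\ell)=\mu(g)+O(\delta).
\end{equation}
The constant depends on $g$, but we will use only finitely many fixed $g$. By Taylor's formula, \eqref{eq:xi} and Lemma \ref{lem:law}, we need only show that $\int\xi g'(\rho)=O(\delta)$. Solve $Lh=g'-\mu(g')\beta$ with $h'$ compactly supported in $(0,\pi)$. By \eqref{eq:chain},
\[
\int\xi g'(\rho)=\int\xi\,(Lh)(\rho)=-\int h'(\rho)\nabla\rho\cdot\nabla\xi+O\Big(\int E\Big).
\]
Since $|\nabla\rho+\nabla\xi|=1$, we have $2\nabla\rho\cdot\nabla\xi=\eps-|\nabla\xi|^2$. So the right side is $O(\delta)$, as claimed.

\emph{Two small caps.} The law of $\ell$ has a log-concave density $f$ with respect to $e^{2ar}dr/N_a$ on $\R$. Applying \eqref{eq:ell} to two bumps, we find $r_1\in[1,1.1]$ with $f(r_1)\leq1+C\delta$, and $r_2\in[2,2.1]$ with $f(r_2)\geq1-C\delta$. Log-concavity then gives $f\leq1+C\delta$ on $[0,1]$. Take $0\leq g\leq1$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $0<r<1/2$, equation \eqref{eq:ell} gives
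\[
\sigma(\ell\leq r)=\int g(\ell)-\int_r^1gf\,d\mu\geq\mu([0,r])-C\delta.
\]
The other end is treated in the same way. So, for a universal $C_1$, the two caps
\[
A_0=\{\ell\leq C_1\delta\}\cap\bar\Omega,\qquad A_1=\{\ell\geq\pi-C_1\delta\}\cap\bar\Omega
\]
have measure at least $\delta$. For $y_0\in A_0$ and $y_1\in A_1$,
\[
\pi-2C_1\delta\leq e\cdot(y_1-y_0)\leq|y_1-y_0|\leq\pi+\delta.
\]
Thus $\ell=O(\delta)$ on $A_0$, $\ell=\pi+O(\delta)$ on $A_1$, and the part of $y_1-y_0$ orthogonal to $e$ is $O(\sqrt\delta)$. In particular, both caps have diameter $O(\sqrt\delta)$.

\emph{The segment.} Let $\gamma$ run from a point of $A_0$ to a point of $A_1$. By Lemma \ref{lem:convex}, the set $A_\theta=(1-\theta)A_0+\theta A_1$ has measure at least $\delta$. It lies within $C\sqrt\delta$ of $\gamma(\theta\pi)$, and $\ell=\theta\pi+O(\delta)$ on it. These sets are therefore disjoint for values of $\theta$ spaced $C\delta$ apart. A ball as in part 1 contains at least $cR/\delta$ of them, which proves part 1.

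In the same way, the cylinder of radius $C\sqrt\delta$ about the line through $\Gamma$ has measure at least $c$. Since $\Gamma$ has length at least $d-C\delta$, every point of $\Omega$ projects onto that line within $C\delta$ of $\Gamma$. So Gu\'edon's inequality for the cylinder gives part 2. Finally, if $\gamma(r)$ is the point of $\Gamma$ nearest to $z$, then $|r-\rho(z)|\leq C\delta+u(z)+|\xi(z)|$. Part 3 now follows from part 2 and \eqref{eq:xi}.
\end{proof}

Averages are not yet enough, because the process may start in a remote corner of very small volume. The error it collects on its way out is measured by
\[
\Theta(x)=\delta+\int_0^1P_\tau E(x)\,d\tau.
\]

\begin{lem}\label{lem:theta}
We have $\Theta\leq C(\delta+\sqrt\delta\,S^2)$ everywhere, and $\int_A\Theta\leq C\delta(\sigma(A)+\sqrt\delta)$ for every Borel set $A$.
\end{lem}

\begin{proof}
Put $\omega=\sqrt\delta$. Part 2 of Lemma \ref{lem:heat} with $R=u(z)+\sqrt\tau$, together with Lemma \ref{lem:thin}, gives
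\begin{equation}\label{eq:diag}
k_{2\tau}(z,z)\leq C\tau^{-1/2}e^{u(z)^2/\tau}\qquad(C\delta\leq\tau\leq1).
\end{equation}
Suppose $u(z)\leq R$ with $\sqrt\omega\leq R\leq4$, and let $\tau=C_2\omega R$. If the universal constant $C_2$ is large, then Cauchy--Schwarz gives
\[
\PP_z(u(X_\tau)>R/2)\leq C\tau^{-1/4}\exp\Big(\frac{R}{2C_2\omega}-\frac{cR}{\omega}\Big)\leq C\omega^{-1}e^{-c/\sqrt\omega}.
\]
Apply this successively for $R=4,2,1,\dots$, as long as $R\geq\sqrt\omega$. The total time is at most $\tau_1=8C_2\omega$, and the total failure probability is at most $C\delta$. The starting point was arbitrary. So, with $V=\{u\leq\sqrt\omega\}$, the Markov property gives
\[
\PP_x(X_\tau\notin V)\leq C\delta\qquad\text{for all $x$ and all $\tau\geq\tau_1$.}
\]
Let $2\tau_1\leq\tau\leq1$. By \eqref{eq:diag} and Cauchy--Schwarz, $k_{\tau/2}\leq C\tau^{-1/2}$ on $V\times V$. Hence
\[
P_\tau E(x)\leq\PP_x(X_{\tau/2}\notin V)+\PP_x(X_\tau\notin V)+C\tau^{-1/2}\int E\leq C\delta\tau^{-1/2}.
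\]
It follows that $\Theta\leq C\delta+\int_0^{2\tau_1}P_\tau E\,d\tau$. The last term has $L^1$ norm at most $C\delta^{3/2}$. Pointwise it is at most $C\omega(S^2+\omega)$, because $E\leq S^2$ and $|\Delta S^2|\leq C$.
\end{proof}

We can now compare the two heat kernels.

\begin{lem}\label{lem:kernel}
For $\tau\geq26$ and all $x,y$,
\[
|k_\tau(x,y)-q_\tau(\rho(x),\rho(y))|\leq Ce^{-\lambda\tau}(\Theta(x)+\Theta(y)).
\]
\end{lem}

\begin{proof}
Let $\Psi_j=\psi_j(\rho)$, with $\psi_0=1$ and $\lambda_0=0$, and let $R_j=(\Delta+\lambda_j)\Psi_j$. Then $R_0=R_1=0$. For $j\geq2$,
\[
\psi_j''-\kappa\psi_j'=-\frac{\lambda_j}{j}\,w\,\Big(\frac{\sin jr}{\sin r}\Big)'.
\]
The quotient is a sum of $j$ cosines of integer frequencies less than $j$, so its derivative is at most $j^3\sin r$ in absolute value. Thus $|R_j|\leq Cj^4E$ by \eqref{eq:chain}. Duhamel's formula reads
\begin{equation}\label{eq:duh}
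P_\tau\Psi_j-e^{-\lambda_j\tau}\Psi_j=\int_0^\tau e^{-\lambda_j(\tau-\tau')}P_{\tau'}R_j\,d\tau'.
\end{equation}

\emph{A fixed time.} Identify operators with their kernels relative to $\sigma$. Put $Q_\tau(x,y)=q_\tau(\rho(x),\rho(y))$ and $H=P_1-Q_1$. Write $\equiv$ for equality of kernels up to $O(\Theta(x)+\Theta(y))$. Since $\int\Theta\leq C\delta\leq C\Theta$, this relation is preserved by composition with bounded kernels. For $1\leq m\leq25$,
\[
P_1Q_m\equiv Q_{m+1},\qquad Q_1P_m\equiv Q_{m+1},\qquad Q_1Q_m\equiv Q_{m+1}.
\]
The first two follow by summing \eqref{eq:duh} in \eqref{eq:q}, since $P_{\tau'}E\leq C\delta$ for $\tau'\geq1$. The third is Lemma \ref{lem:law} with $r=1$. Hence $H(P_m-Q_m)\equiv P_{m+1}-Q_{m+1}$, and by induction $H^{25}\equiv P_{25}-Q_{25}$.

We show that $H^{25}=O(\delta)$. The function $f=H(\cdot,y)$ is bounded by $C$ and is $C$-Lipschitz. By Lemma \ref{lem:thin}, $g=f\circ\gamma$ satisfies $\|f-g(\rho)\|_1\leq C\sqrt\delta$. Expand $g=\sum g_j\psi_j$. Since $g$ is bounded and Lipschitz, $\sum(1+j^2)g_j^2\leq C$, and so $\sum_{j>J}|g_j|\leq CJ^{-1/2}$. By \eqref{eq:duh} and Lemma \ref{lem:law}, both $P_1\Psi_j$ and $Q_1\Psi_j$ are within $C(1+j)^4\delta$ of $e^{-\lambda_j}\Psi_j$ in $L^1$. With $J=\lceil\delta^{-1/6}\rceil$ we obtain
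\[
\|H^2(\cdot,y)\|_1=\|Hf\|_1\leq C\big(\sqrt\delta+J^{-1/2}+J^5\delta\big)\leq C\delta^{1/12}.
\]
This also bounds the norm of $H^2$ on $L^1$. So $\|H^{24}(\cdot,y)\|_1\leq C\delta$ and $|H^{25}|\leq C\delta$. We conclude that $P_{25}\equiv Q_{25}$.

\emph{Later times.} Let $P^\circ_\tau f=P_\tau f-\int f$. For $\tau\geq1$, Lemma \ref{lem:heat} gives $|P^\circ_\tau f|\leq Ce^{-\lambda\tau}\|f\|_1$. Therefore
\[
k_{25+\tau}(\cdot,y)-1=P_\tau^\circ Q_{25}(\cdot,y)+O(e^{-\lambda\tau}\Theta(y)).
\]
We have $P^\circ_\tau\Psi_0=0$ and $P^\circ_\tau\Psi_1=e^{-\lambda\tau}\Psi_1$. For $j\geq2$, subtract the mean in \eqref{eq:duh} and split the integral at $\tau'=1$. Since $\lambda_j\geq\lambda+3$ and $\int\Psi_j=\lambda_j^{-1}\int R_j$, the result is
\[
P^\circ_\tau\Psi_j=e^{-\lambda_j\tau}\Psi_j+O(j^4e^{-\lambda\tau}\Theta).
\]
Summing over the expansion of $Q_{25}$ completes the proof.
\end{proof}

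All the pieces of the main result are now in place.

\begin{thm*}
There is a universal $T$ such that, for every bounded open convex $\Omega\subset\R^n$ of diameter $d$ and every $x\in\Omega$, some $a\in[-1,1]$ satisfies \eqref{eq:main} for all $t\geq Td^2$ and all convex $\Phi$. For such $t$ and $\Phi$, the suprema of the two sides of \eqref{eq:main}, over $n,\Omega,x$ and over $a\in\R$ respectively, are equal.
\end{thm*}

\begin{proof}
We begin with a smooth $\Omega$ of diameter strictly less than $d$. Choose the sign of the eigenfunction in Definition \ref{def:rho} so that $\theta:=\phi(x)\in[0,1]$. Rescale $d$ along with $\Omega$. The two clocks are then related by $\tau=(1+\delta/\pi)^2s$.

\emph{The model.} Put $Z_\tau=e^{\lambda_1\tau}(q_\tau(0,\cdot)-1)$, a function of mean zero on $([0,\pi],\mu)$. For $|a|\leq\eta$ and $\tau\geq C$, expansion \eqref{eq:q} gives
\begin{equation}\label{eq:Z}
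c\sin\leq-Z_\tau'\leq C\sin,\qquad|\partial_\tau Z_\tau|\leq Ce^{-3\tau},\qquad\Lambda_{\pm Z_\tau}(v)\geq cv\quad(0\leq v\leq\tfrac12).
\end{equation}
The third bound follows from the first at $v=1/2$, and then from concavity.

\emph{Sets satisfying \eqref{eq:near}.} Since $1-\theta=\lambda\int_0^{\rho(x)}w(r)\,dr$, we have
\[
S(x)^2\leq C(1-\theta),\qquad|\psi_j(\rho(x))-\theta|\leq Cj^2(1-\theta).
\]
Let $Y=e^{\lambda\tau}(k_\tau(x,\cdot)-1)$. Lemmas \ref{lem:theta} and \ref{lem:kernel} and expansion \eqref{eq:q} give
\begin{equation}\label{eq:Y}
|Y-\theta Z_\tau(\rho)|\leq C_3\Theta+C(e^{-3\tau}+\sqrt\delta)(1-\theta)
\end{equation}
on $\Omega$, with $C_3$ universal. Let $Z$ be either of $\pm Z_\tau$, and let $\sigma(A)=v\leq1/2$. We claim that
\begin{equation}\label{eq:claim}
\int_A(\theta Z(\rho)+C_3\Theta)\leq\theta\Lambda_Z(v)+C\big(\delta+\sqrt\delta(1-\theta)\big)v.
\end{equation}
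Choose $b$ with $\mu(Z>b)=v$. The set $\{Z>b\}$ is an interval of length at most $Cv$ at one end of $[0,\pi]$.

If $v\geq\sqrt\delta$, then $\int_A\Theta\leq C\delta v$ by Lemma \ref{lem:theta}. Lemma \ref{lem:law} with $r=\min(Cv,1)$ gives
\[
\int_AZ(\rho)\leq bv+\int(Z(\rho)-b)_+\leq bv+\mu((Z-b)_+)+C\delta v=\Lambda_Z(v)+C\delta v.
\]
If $v<\sqrt\delta$, we argue pointwise. By \eqref{eq:Z}, $Z(\rho)\leq\max Z-cS^2$. With the same $c$, Lemma \ref{lem:theta} gives $C_3\Theta\leq C\delta+c\theta S^2+C\sqrt\delta(1-\theta)$ once $\eta$ is small. Also $v\max Z\leq\Lambda_Z(v)+Cv^3\leq\Lambda_Z(v)+C\delta v$. This proves \eqref{eq:claim} in both cases.

Combining \eqref{eq:Z}, \eqref{eq:Y} and \eqref{eq:claim}, we find that on $[0,1/2]$,
\[
\Lambda_{\pm Y}\leq\big[\theta+C(e^{-3\tau}+\sqrt\delta)(1-\theta)+C\delta\big]\Lambda_{\pm Z_\tau}\leq(1+C\delta)\Lambda_{\pm Z_\tau},
\]
provided $\eta$ is small and $s\geq C$. We now fix $\eta$. By \eqref{eq:Z} again,
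\[
\Lambda_{\pm Z_\tau}\leq\big(1+Ce^{-3s}(\tau-s)\big)\Lambda_{\pm Z_s}\leq e^{(\tau-s)/2}\Lambda_{\pm Z_s}.
\]
Since $\lambda\geq1$ and $\tau-s\geq2\delta s/\pi$, it follows that
\[
\Lambda_{\pm(k_\tau(x,\cdot)-1)}\leq e^{C\delta-\delta s/\pi}\,\Lambda_{\pm(q_s(0,\cdot)-1)}\qquad\text{on }[0,\tfrac12].
\]
The factor is at most $1$ as soon as $s\geq\pi C$, however small $\delta$ is. By \eqref{eq:order}, $k_\tau(x,\cdot)\preceq q^a_s(0,\cdot)$.

\emph{Sets violating \eqref{eq:near}.} Rescale once more so that $d=\pi$. The spectral gap becomes $(1+a^2)(1+\delta/\pi)^2\geq1+c$, and the time becomes $s$. Lemma \ref{lem:heat} gives $|k_s-1|\leq Ce^{-(1+c)s}$. By \eqref{eq:Z} for the driftless model, $\Lambda_{\pm(q^0_s(0,\cdot)-1)}(v)\geq ce^{-s}v$ for $v\leq1/2$. So $k_s(x,\cdot)\preceq q_s^0(0,\cdot)$ for $s\geq C$, and \eqref{eq:main} holds with drift $0$.

\emph{General sets.} Exhaust $\Omega$ by smooth, relatively compact convex subsets containing $x$. Their diameters are less than $d$. Pass to a subsequence along which the chosen drifts converge. The quantity
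\begin{equation}\label{eq:lsc}
\int\Big(\frac{d\nu}{d\sigma}-b\Big)_+d\sigma=\sup\Big\{\int f\,d\nu-b\int f\,d\sigma:\ f\text{ continuous},\ 0\leq f\leq1\Big\}
\end{equation}
is lower semicontinuous under weak convergence of the pair $(\nu,\sigma)$. So the comparison passes to the limit by \cite{BC}. After increasing $T$, all the densities in it lie in $[1/2,3/2]$. This proves \eqref{eq:main}.

\emph{Sharpness.} Fix $a\in\R$. In this step the error terms may depend on $a$ and on the indices $i,j$. For large $n$, consider the truncated cone
\[
\Omega_n=\{(r,y)\in(0,\pi)\times\R^n:\ |y|<R_n(r)\},\qquad R_n(r)=\frac1n\Big(1+\frac{2ar}n\Big).
\]
Its diameter tends to $\pi$. The coordinate $r$ has density $m_n$ proportional to $(1+2ar/n)^n$, and $m_n'/m_n\to2a$ uniformly.

Let $f_\tau=P_\tau[\psi_j(r)]$ on $\Omega_n$, and let $\bar f_\tau(r)$ be the average of $f_\tau(r,R_n(r)y)$ over $|y|<1$. The functions $f_\tau$ are uniformly Lipschitz. So, up to errors tending uniformly to zero, $f_\tau$ equals $\bar f_\tau$ and the slice average of $\partial_rf_\tau$ equals $\bar f_\tau'$. For each $i\geq0$, the weak form of the heat equation then gives
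\[
\frac d{d\tau}\int f_\tau\psi_i(r)=-\int_0^\pi\bar f_\tau'\psi_i'\,m_n\,dr+o(1)=-\lambda_i\int f_\tau\psi_i(r)+o(1).
\]
These equations identify every coefficient of the limit. By equicontinuity, $f_\tau-e^{-\lambda_j\tau}\psi_j(r)\to0$ uniformly, for $\tau$ in bounded sets.

The $\psi_j$ span a dense subspace of $C[0,\pi]$. Hence, starting from $(1/n,0)$, the first coordinate at time $\tau_n=s(\operatorname{diam}\Omega_n/\pi)^2$ converges in law to $q^a_s(0,\cdot)\mu_a$. Rescale $\Omega_n$ to diameter $d$, and use \eqref{eq:lsc} with test functions of $r$. For $\Phi(z)=(z-b)_+$, the lower limit of the left side of \eqref{eq:main} is then at least the right side. On a compact subinterval of $(0,\infty)$, any convex $\Phi$ is an affine function plus a positive mixture of these. Fatou's lemma extends the conclusion to every $\Phi$.
\end{proof}

\begin{proof}[Proof of the corollary]
The model is reversible and stochastically monotone, so $q_s^a(0,r)=q_s^a(r,0)$ is nonincreasing in $r$. Its total variation distance from $\mu_a$ is therefore the maximum over $b$ of
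\[
\int_0^b(q_s^a(0,r)-1)\,\mu_a(dr)=\frac2\pi\sum_{j\geq1}\frac{j\sin jb}{j^2+a^2}e^{ab-(j^2+a^2)s}.
\]
The theorem with $\Phi(z)=(z-1)_+$ gives \eqref{eq:G}.

Since $ab-a^2s\leq b^2/4s$, the terms with $j\geq2$ contribute $O(e^{-4s})$, uniformly in $a$ and $b$. The term with $j=1$ is at most
\[
\frac2\pi e^{-s}\max_{0\leq b\leq\pi}e^{b^2/4s}\sin b=\frac2\pi e^{-s}\Big(1+\frac{\pi^2}{16s}+O(s^{-2})\Big).
\]
The choice $b=\pi/2$, $a=\pi/4s$ attains this expansion. As $\pi^2/16s=d^2/8t$, we obtain \eqref{eq:asym}.

For part 2, the convex order gives $dp(t,x,\cdot)/d\sigma\geq\min_rq_s^a(0,r)=q_s^a(0,\pi)$ almost everywhere. By \eqref{eq:q},
\[
\partial_sq_s^a(0,\pi)=\frac{\sinh a\pi}{a\pi}\,e^{-a^2s}\cdot2\sum_{j\geq1}(-1)^{j-1}j^2e^{-j^2s}.
\]
For $s\geq\pi^2/6$ the alternating sum is positive. The factor involving $a$ is then at most $1$, because $\sinh(z)/z\leq e^{z^2/6}$. Integrating from $s$ to $\infty$ gives
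\[
q_s^a(0,\pi)\geq q^0_s(0,\pi)=1+2\sum_{j\geq1}(-1)^je^{-j^2s}.
\]
For the interval, this value is approached as the two points tend to opposite ends.
\end{proof}

\section{Conclusions}

After a universal multiple of $d^2$, the worst mixing behavior among convex sets of diameter $d$ is that of Brownian motion with constant drift on an interval. The worst drift depends on how distance is measured. It is zero for the Doeblin constant. For total variation, a small drift $a$ away from the starting point gains a factor of about $e^{a\pi/2}$ and loses only $e^{-a^2s}$, which explains why the interval is not exactly extremal.

The main limitation is the restriction $t\geq Td^2$. The proof is effective, but the overlap estimate in Lemma \ref{lem:deficit} would make the resulting $T$ enormous. The truncated cones show that $G(s)$ is a lower bound for the worst total variation distance at every time, and we do not know whether \eqref{eq:G} holds for all $t>0$. The theorem itself, with one drift serving for all times, cannot extend down to $t=0$ when $n\geq2$. Indeed, the maximum of the density then grows like $t^{-n/2}$, against $t^{-1/2}$ for the model.

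One can also fix the dimension. Thin cylinders show that the constant $2/\pi$ is asymptotically optimal for every $n$, but our examples for the exact value $G(s)$ use $n\to\infty$. For fixed $n$, the natural candidates are intervals weighted by the $(n-1)$-th power of an affine function. Whether these are extremal remains open.

\end{document}
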